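# How Many Users Can a Collusion-resistant Transaction Fee Mechanism Serve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gafni and Yaish call a transaction fee mechanism $c$-OCA-proof if the miner and $c$ users can never obtain more than the joint utility that all parties get from honest play. They consider deterministic mechanisms that are $1$-OCA-proof and incentive compatible for the users and the miner. When a block holds one transaction, they show that at most one fixed user can ever be confirmed, even if the rules may depend on users' names.

We ask how many named users such a deterministic mechanism can serve when a block holds $k$ transactions and $c$-OCA-proofness is required. For $c\ge k$ the answer is exactly $k$. As $k/c\to\infty$, it is
$$c\cdot e^{(1+o(1))\,k/c}.$$
For $c=1$, an explicit mechanism with $302$ slots serves all $2^{160}$ names of $160$ bits, for unbounded values and any level of congestion. Names are essential, since a mechanism that uses them only to break ties serves at most $2k$ users. The construction also gives deterministic $k$-unit money-burning auctions for $n$ bidders that asymptotically match the best randomized approximation of optimal welfare, provided $n/k$ and $k/\ln(n/k)$ tend to infinity.

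## 1 Introduction

A transaction fee mechanism (TFM) decides which transactions enter a block, what their senders pay, and how much of that payment is burned. Roughgarden [Rou21] asks three things of it. Truthful bidding should be dominant for users (DSIC). The miner should not gain by dropping or inventing bids (MMIC). Finally, the mechanism should withstand off-chain agreements (OCAs) between the miner and the users. For truthful mechanisms that have finite blocks and treat users symmetrically, these requirements leave only the mechanism that confirms nobody [GY24, CRS24].

Gafni and Yaish [GY24] examine two relaxations. They bound the number $c$ of users in an agreement, which gives the notion of $c$-OCA-proofness. In an appendix, they also let the rules depend on the bidders' names. For deterministic mechanisms, the two relaxations together achieve almost nothing. Even with $c=1$, one privileged name faces a posted price and all other names are shut out.

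Their blocks hold one transaction. One might expect that $k$ slots would simply allow $k$ privileged names. This leads to our question: *how many different users can a deterministic DSIC, MMIC and $c$-OCA-proof mechanism serve with blocks of size $k$?*

Say that a name is *served* if it is confirmed under some bid vector, and let $F(k,c)$ be the largest possible number of served names. We prove the following.

- **The growth rate of $F$.** For all sufficiently large $x=k/c$, uniformly in $c$ (Theorem 5.3),
$$x-O\!\left(\frac{x}{\ln x}\right)\;\le\;\ln\frac{F(k,c)}{c}\;\le\;x+2\ln x+O(1).$$
The upper bound allows arbitrary miner revenue. Our mechanisms burn all payments, and they always leave the users a total utility of at least the sum of the $c$ highest values.

- **An explicit mechanism.** For $c=1$, a block of size $3B-1$ serves $3^B-1$ names (Theorem 4.3). In particular, $302$ slots serve $2^{160}$ names.

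- **Both relaxations are needed.** If $c\ge k$, then $F(k,c)=k$ (Corollary 3.4). A mechanism that is anonymous up to tie-breaking serves at most $2k$ names, even for $c=1$ (Theorem 5.4).

- **Deterministic money burning.** Consider $n$ bidders and $k$ units, where $n/k$ and $k/\ln(n/k)$ tend to infinity. A deterministic truthful auction can leave the bidders a $(1-o(1))/\ln(n/k)$ fraction of the optimal welfare on every input. This is asymptotically optimal even among randomized auctions (Corollary 4.7).

These results are in the model of [GY24], where each user bids under one name and the rules can read all bids. Their $c$-OCA condition is weaker than the side-contract-proofness (SCP) of Chung and Shi [CS23], and we do not claim SCP. We return to this in Section 6.

### 1.1 Technical Overview

If all payments are burned, it suffices to give the users a total utility of at least the sum of the $c$ highest values. Take $c=1$, line the bidders up, and charge each the highest bid preceding it. The winners are the left-to-right records, and their utilities telescope to the highest value. A random lineup of $N$ bidders has about $\ln N$ records. A fixed lineup may have $N$, and we need about $\ln N$ on every input.

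Truthfulness makes this a hat-guessing problem, because a bidder's price must be computed from the other bids alone. We split the ranking into stages, where a stage runs from rank $s$ to rank $qs-1$. In each stage we use the record rule on a *team* of only $O(q)$ bidders, led by one of the top $s$. A bidder does not know its own rank, so it may wrongly act as a team member and take up a slot. Choosing teams by a cyclic bracket matching limits these mistakes to a constant number per stage, independent of $q$.

Each team can see the internal order of all other teams. The local lemma then provides lineups whose total number of records is always close to its mean. A stage thus costs about $\ln q+O(1)$ slots on average, and there are about $\ln N/\ln q$ stages.

For the upper bound on $F$, draw exponential values for roughly $ce^{k/c}$ bidders. They retain too little utility to satisfy $c$-OCA-proofness, so the miner must earn the difference. We let the remaining names bid a *ladder* of much higher values that generate almost no revenue. MMIC then forces some low bidders to keep winning. By monotonicity, each ladder bidder also wins with noticeable probability, and the block size limits the length of the ladder.

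### 1.2 Related Work

**Transaction fee mechanisms.** The closest work is [GY24], whose non-anonymous characterization gives $F(1,1)=1$. Chung, Roughgarden and Shi [CRS24] prove an impossibility for truthful randomized mechanisms with any finite block size. They assume weak symmetry and resistance to the coalition of all users, so our constructions fall outside their theorem.

Gafni [Gaf25] shows that $2$-SCP implies SCP for anonymous mechanisms with consistent tie-breaking. With names, the $c$-OCA hierarchy never collapses: Theorem 5.3 gives $F(k,c)>F(k,c+1)$ for every $c$ and all large $k$.

**Money burning.** Hartline and Roughgarden [HR08] show that randomized multi-unit auctions can leave bidders a logarithmic fraction of the optimal welfare, and that this is tight. We borrow from that work the use of geometric rank scales and of exponential values as hard instances.

**Derandomization through hat puzzles.** Aggarwal et al. [AFGHIS11] showed that asymmetry can replace randomness in revenue-maximizing auctions, and made the connection to hat guessing. Ben-Zwi, Newman and Wolfovitz [BNW15] use the local lemma for this purpose, and Lemma 4.5 follows their idea. These methods preserve revenue approximately. We need an exact utility guarantee with only logarithmically many winners, which is the role of the teams. The bracket matching is a variant of classical constructions [DM47, GK76].

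## 2 Model and Preliminaries

We use the named-bidder model of [GY24, Appendix B] with block size $k$. Mechanisms are deterministic unless stated otherwise. We write $H_n=1+\frac12+\dots+\frac1n$, and all implied constants are absolute. Three proofs are deferred to Appendix A.

### 2.1 Transaction Fee Mechanisms

A bid vector $\mathbf b$ assigns a bid $b_i\ge0$ to each name, and only finitely many bids are nonzero. A zero stands for an absent or omitted bid, and is never confirmed. For a set $G$ of names, $\mathbf b_G$ keeps only the bids of $G$, and $\mathbf b_{-G}$ keeps only the others. The sum of the $c$ largest entries of $\mathbf b$ is $\operatorname{top}_c(\mathbf b)$.

**Definition 2.1 (Mechanism).** A mechanism specifies allocations $a_i(\mathbf b)\in\{0,1\}$, payments $p_i(\mathbf b)$ and burns $\beta_i(\mathbf b)$ such that
$$\sum_i a_i(\mathbf b)\le k,\qquad 0\le\beta_i(\mathbf b)\le p_i(\mathbf b)\le a_i(\mathbf b)\,b_i .$$
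The total burn is $\beta(\mathbf b)=\sum_i\beta_i(\mathbf b)$.

**Definition 2.2 (Utilities).** Let $\mathbf v$ be the vector of true values. The real users are $\operatorname{supp}(\mathbf v)$, and bids under other names are the miner's fakes. The utilities of a real user and of the miner are
$$u_i(\mathbf b;v_i)=v_ia_i(\mathbf b)-p_i(\mathbf b),\qquad u_{\rm miner}(\mathbf b;\mathbf v)=\sum_{i\in\operatorname{supp}(\mathbf v)}p_i(\mathbf b)-\beta(\mathbf b).$$
Under honest play, we write $u_i(\mathbf v)=u_i(\mathbf v;v_i)$ and $\operatorname{rev}(\mathbf v)=u_{\rm miner}(\mathbf v;\mathbf v)$. The joint utility is
$$W(\mathbf v)=\operatorname{rev}(\mathbf v)+\sum_iu_i(\mathbf v)=\sum_iv_ia_i(\mathbf v)-\beta(\mathbf v).$$

### 2.2 The Desiderata

For $C\subseteq\operatorname{supp}(\mathbf v)$, a *$C$-deviation* is a bid vector $\mathbf b$ with $b_i\in\{0,v_i\}$ for every real user $i\notin C$.

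**Definition 2.3.** Let $c\ge1$ be an integer. A mechanism is

- *DSIC* if bidding $v_i$ maximizes $u_i$, whatever the other bids are;
- *MMIC* if $u_{\rm miner}(\mathbf b;\mathbf v)\le\operatorname{rev}(\mathbf v)$ for every $\mathbf v$ and every $\emptyset$-deviation $\mathbf b$;
- *$c$-OCA-proof* [GY24, Definition 2.11] if for every $\mathbf v$ and every $C$-deviation $\mathbf b$ with $|C|\le c$,
$$u_{\rm miner}(\mathbf b;\mathbf v)+\sum_{i\in C}u_i(\mathbf b;v_i)\le W(\mathbf v).$$

We call a mechanism with all three properties *$c$-good*. Thus $F(k,c)$ is the maximum number of names served by a $c$-good mechanism with block size $k$.

**Fact 2.4 ([Mye81]).** A mechanism is DSIC if and only if each name $i$ faces a threshold $\theta_i(\mathbf b_{-i})\in[0,\infty]$ such that it wins above the threshold, loses below it, and pays the threshold whenever it wins.

MMIC gives two inequalities for every $\mathbf b$ and $G$:
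$$\operatorname{rev}(\mathbf b_G)\;\le\;\operatorname{rev}(\mathbf b)\;\le\;\operatorname{rev}(\mathbf b_{-G})+\sum_{i\in G}p_i(\mathbf b).\tag{1}$$
The first holds because the miner can omit all bids outside $G$. The second holds because a miner facing $\mathbf b_{-G}$ can fake the bids of $G$.

## 3 Understanding $c$-OCA-proofness with Names

### 3.1 Two Slots Serve Three Names

We start with a sufficient condition.

**Claim 3.1.** Suppose a DSIC mechanism burns all payments and satisfies $\sum_iu_i(\mathbf v)\ge\operatorname{top}_c(\mathbf v)$ for all $\mathbf v$. Then it is $c$-good and serves every name.

*Proof.* The miner gets $0$ when honest and at most $0$ otherwise, which gives MMIC. A coalition with user set $C$ gets at most $\sum_{i\in C}v_i\le\operatorname{top}_c(\mathbf v)\le W(\mathbf v)$. A name that bids alone has positive utility, so it is confirmed. ∎

**Example 3.2.** Take three names, indexed modulo $3$, and break ties by name. If $i+1$ ranks above $i+2$, then $i$ is confirmed for free. Otherwise, $i$ is confirmed only if it ranks first, and it pays the second-highest bid. All payments are burned.

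Up to rotation there are two rankings. Under $1\succ2\succ3$, names $1$ and $3$ win for free. Under $1\succ3\succ2$, name $3$ wins for free and name $1$ pays $v_3$. In both cases at most two slots are used and the total utility is at least $v_1$. Hence $F(2,1)\ge3$.

### 3.2 Preliminary Results for Good Mechanisms

Conversely, the joint utility of every $c$-good mechanism is at least $\operatorname{top}_c$, up to an additive constant.

**Lemma 3.3.** Fix a $c$-good mechanism.

1. For every set $C$ of at most $c+1$ served names, some bid vector $\mathbf b^C$ with support $C$ has all of $C$ confirmed.
2. For every finite set of served names there is a constant $K\ge0$ such that $W(\mathbf v)\ge\operatorname{top}_c(\mathbf v)-K$ for all $\mathbf v$ supported on that set.

*Proof.* Suppose $\mathbf b^S$ exists, $|S|\le c$ and $S\subseteq\operatorname{supp}(\mathbf v)$. Then $\mathbf b^S$ is an $S$-deviation, so
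$$W(\mathbf v)\ge\sum_{i\in S}v_i-\beta(\mathbf b^S).\tag{2}$$
Part 2 therefore follows from part 1, which we prove by induction on $|C|$. The empty set is trivial.

Suppose $i$ is confirmed under $\mathbf b$, and let $i$ be the only real user, with $v_i>\beta(\mathbf b)$. The miner and $i$ can submit $\mathbf b$ and obtain $v_i-\beta(\mathbf b)>0$. So $W(\mathbf v)>0$, and $i$ is confirmed when bidding $v_i$ alone. Let $r_i<\infty$ be its threshold when alone.

Now let $2\le|C|\le c+1$, and suppose that $\mathbf b^C$ does not exist. Put $K_C=\max_{S\subsetneq C}\beta(\mathbf b^S)$. For every $\mathbf v$ with support $C$, the winners form a proper subset $S$ of $C$. Applying (2) to $S$ gives $\beta(\mathbf v)\le K_C$. A miner facing $v_i$ alone can fake the rest of $\mathbf v$, so
$$p_i(\mathbf v)-\beta(\mathbf v)\le\operatorname{rev}(\mathbf v_{\{i\}})\le r_i .$$
Thus $i$ pays at most $K_C+r_i$ under every vector with support $C$.

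Let all of $C$ bid the same value $z>K_C+\max_{i\in C}r_i$. If one name $i$ raises its bid above $|C|z+K_C$, then (2) with $S=\{i\}$ forces it to win. Its threshold against the other bids is therefore at most $K_C+r_i<z$. This holds for every $i\in C$, so all of $C$ wins when everyone bids $z$, a contradiction. ∎

**Corollary 3.4.** If $c\ge k$, then $F(k,c)=k$.

*Proof.* By Lemma 3.3, any $k+1$ served names could be confirmed together, which is impossible. Reserving a free slot for each of $k$ names attains the bound. ∎

## 4 Mechanisms that Serve Exponentially Many Names

### 4.1 Rank Mechanisms

Rank all $N$ names by decreasing bid, including zero bids, and break ties by name. Let $\pi$ be this ranking, and let $\pi_{-i}$ be the ranking with $i$ deleted. Write $b_{(j)}$ for the $j$-th highest bid, with $b_{(N+1)}=0$.

A *rank mechanism* gives each name $i$ a *depth* $\tau_i\in\{0,\dots,N\}$ that depends only on $\pi_{-i}$. Name $i$ is *selected* if its rank is at most $\tau_i$. A selected name with a positive bid is confirmed and pays $b_{(\tau_i+1)}$, which is burned.

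Name $i$ *covers level $j$* if $\operatorname{rank}_\pi(i)\le j\le\tau_i$. The mechanism is *$c$-covering* if, under every ranking, every level $j\in\{1,\dots,N\}$ is covered by at least $\min(c,j)$ names.

**Lemma 4.1.** A $c$-covering rank mechanism satisfies the assumptions of Claim 3.1.

*Proof.* Name $i$ faces the $\tau_i$-th highest of the other bids as its threshold, read as $\infty$ for $\tau_i=0$ and as $0$ for $\tau_i=N$. This gives DSIC. Its utility is the sum of $v_{(j)}-v_{(j+1)}$ over the levels that it covers. Therefore
$$\sum_iu_i(\mathbf v)\ge\sum_{j=1}^N\min(c,j)\,\bigl(v_{(j)}-v_{(j+1)}\bigr)=\operatorname{top}_c(\mathbf v).\qquad∎$$

In our constructions, each name makes several *claims* computed from $\pi_{-i}$. Its depth is its largest claim, or $0$ if it makes none. A claim *succeeds* if it is at least the name's true rank. The block size we need is thus the maximum number of names with a successful claim.

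### 4.2 An Explicit Mechanism

Both constructions rest on the following lemma. Part (b) is needed only for the second.

**Lemma 4.2 (Brackets).** Let $r\ge2$ and $x\ge1$ be integers, and let $|X|\le rx-1$. One can assign to each $(x-1)$-subset $A\subseteq X$ a set $I(A)\subseteq X\setminus A$ of size at most $r-1$, such that:

(a) every $x$-subset $S$ contains exactly one element $i$ with $i\in I(S\setminus\{i\})$;

(b) every $(x+1)$-subset $U$ contains at most one pair $\{i,j\}$ with $\{i,j\}\subseteq I(U\setminus\{i,j\})$.

*Proof.* We may assume $|X|=rx-1$, by adding dummy elements and later deleting them from the sets $I(A)$. Arrange $X$ on a circle. Encode a subset by writing $r-1$ opening brackets at each member and one closing bracket at each non-member. Repeatedly cancel an opening bracket together with a closing bracket that immediately follows it. Distinct cancellable pairs do not overlap, so the surviving brackets do not depend on the order of cancellation. They are all of one type.

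A set $A$ of size $x-1$ has $(r-1)(x-1)$ opening brackets and $(r-1)x$ closing brackets. Let $I(A)$ consist of the $r-1$ elements whose closing brackets survive.

Take a nonempty $D\subseteq I(A)$ and consider the word of $A\cup D$. All the cancellations made for $A$ can still be made. They leave $r-1$ opening brackets at each element of $D$, and fewer than $r-1$ closing brackets in total. Hence the elements that end up with a surviving opening bracket are exactly those of $D$. So $A\cup D$ determines $D$. This proves (b) and the uniqueness in (a).

For existence in (a), the injective map $(A,i)\mapsto A\cup\{i\}$, where $i\in I(A)$, has a domain of size $(r-1)\binom{rx-1}{x-1}=\binom{rx-1}{x}$. It is therefore onto. ∎

**Theorem 4.3.** For every integer $B\ge1$, there is a $1$-covering rank mechanism on $3^B-1$ names that selects at most $3B-1$ of them. Hence $F(3B-1,1)\ge3^B-1$.

*Proof.* There is one stage for each $s\in\{1,3,\dots,3^{B-1}\}$. For each set $M$ of $3s-1$ names, let $I_M$ be given by Lemma 4.2 with $r=3$ and $x=s$.

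Name $i$ inserts itself at the top of $\pi_{-i}$. Let $S$ and $M$ be the top $s$ and top $3s-1$ names in the resulting ranking. Name $i$ claims $3s-1$ if $i\in I_M(S\setminus\{i\})$.

This claim can succeed only if $i$ truly ranks in the top $3s-1$, in which case $M$ is the true top set. There are two cases.

- If $i$ ranks in the top $s$, then $S$ is also the true top set. By (a), exactly one such name makes the claim, and it covers levels $s,\dots,3s-1$.
- Otherwise, $S\setminus\{i\}$ is the true set $A$ of the top $s-1$ names. At most $|I_M(A)|=2$ such names make the claim.

So all levels are covered, and each stage has at most three successful claims. The first stage has at most two, since there $|M|=2$. ∎

Since $3^{101}>2^{160}$, taking $B=101$ gives the mechanism with $302$ slots.

### 4.3 The Optimal Exponent

With a general ratio $q$ in place of $3$, the mechanism above spends $q$ slots per stage. We now reduce this to about $\ln q$, and handle every $c$. The first ingredient supplies $c$ disjoint teams. It applies Lemma 4.2 inside suitably chosen parts of $M$.

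**Lemma 4.4 (Teams).** Let $m\ge q\ge2$ be integers, let $s=8cm$, and let $|M|\le qs$. One can assign $c$ pairwise disjoint *teams* to every $s$-subset $S\subseteq M$. Each team consists of a *leader* in $S$ and fewer than $2q$ *followers* in $M\setminus S$, and the following hold.

(i) Fix an $(s-1)$-subset $A$. As $i$ ranges over $M\setminus A$, the teams of $A\cup\{i\}$ that are led by $i$ form at most $19c$ distinct sets.

(ii) Fix an $(s+1)$-subset $U$. At most $22c$ elements $j\in U$ are followers in a team of $U\setminus\{j\}$.

The second ingredient chooses the lineups. Let $\sigma$ and $\omega$ be two orders of $\{1,\dots,T\}$, viewed as a ranking and a lineup. Let $\operatorname{rec}(\omega,\sigma)$ count the *records*, that is, the elements that rank above all their predecessors in the lineup.

**Lemma 4.5 (Lineups).** For integers $g,T\ge1$, put $\mu=gH_T$ and $\Lambda=1+\ln(g\cdot T!)$. There are functions $\omega_1,\dots,\omega_g$, where $\omega_\ell$ outputs a lineup from all rankings but the $\ell$-th, such that for all rankings $\sigma_1,\dots,\sigma_g$,
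$$\sum_{\ell=1}^g\operatorname{rec}\bigl(\omega_\ell(\sigma_{-\ell}),\sigma_\ell\bigr)\le\mu+\sqrt{2\mu\Lambda}+\Lambda .$$

Both lemmas are proved in Appendix A.

**Theorem 4.6.** Let $c\ge1$, and suppose $L=\ln(N/c)$ exceeds a sufficiently large absolute constant. There is a $c$-covering rank mechanism on at least $N$ names that selects at most $cL\,(1+O(1/\ln L))$ of them.

*Proof.* Put $q=\lceil\sqrt L\rceil$, $B=\lceil L/\ln q\rceil$ and $s_t=8cq^{t+1}$. We use $s_B-1\ge N$ names, and stages $t=0,\dots,B-1$.

*The teams and lineups of a ranking.* For each stage $t$ and each set $M$ of $s_{t+1}-1$ names, fix an assignment from Lemma 4.4 with $s=s_t$, and number the teams of each subset from $1$ to $c$. Given a ranking, let $S_t$ and $M_t$ be its top $s_t$ and top $s_{t+1}-1$ names. Its stage-$t$ teams are those assigned to $S_t\subseteq M_t$.

The followers of stage $t$ have ranks in $[s_t+1,\,s_{t+1}-1]$. So the follower sets of all $g=cB$ teams are pairwise disjoint.

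Label the followers of team $\ell$ in order of name, and pad them to $T=2q$ elements with dummies, ranked last in a fixed order. This gives a ranking $\sigma_\ell$ of $\{1,\dots,T\}$. Line up the followers by $\omega_\ell(\sigma_{-\ell})$ from Lemma 4.5, discard the dummies, and put the leader at the end.

*The claims.* Every name claims $s_0$. In addition, for each stage $t$, name $i$ forms two hypothetical rankings by inserting itself into $\pi_{-i}$ at rank $s_t$ and at rank $s_t+1$. Whenever it belongs to a stage-$t$ team of a hypothetical ranking, it claims
$$\min\Bigl(\{s_{t+1}-1\}\cup\{\operatorname{rank}_{\pi_{-i}}(j): j\text{ precedes }i\text{ in that team's lineup}\}\Bigr).\tag{3}$$
We call this a *leader claim* for the first ranking and a *follower claim* for the second. It depends only on $\pi_{-i}$. It succeeds exactly when $i$ is in the true $M_t$ and truly ranks above all these predecessors.

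*True team members use the true lineup.* Suppose $i$ has true rank at most $s_t$. Moving it to rank $s_t$ preserves $S_t$ and $M_t$, and hence the stage-$t$ teams. So $i$ makes a leader claim exactly when it is a true leader, and its predecessors are then its true followers.

Suppose instead that $i$ has true rank in $[s_t+1,\,s_{t+1}-1]$. Moving it to rank $s_t+1$ preserves $S_{t'}$ and $M_{t'}$ for every stage $t'$, and hence all teams. It also preserves the internal order of every follower set that does not contain $i$. So $i$ makes a follower claim exactly when it is a true follower, and it then uses its team's true lineup.

*Covering.* A level $j<s_0$ is covered by all of the top $j$ names. Let $s_t\le j<s_{t+1}$, and take a true stage-$t$ team. Let $i$ be the first name in its lineup whose rank is at most $j$. Such a name exists because the leader qualifies. The predecessors of $i$ have rank greater than $j$ in $\pi$, and thus at least $j$ in $\pi_{-i}$. By (3), $i$ covers $j$. The $c$ teams are disjoint, so $c$ different names cover $j$.

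*Counting.* The claim $s_0$ succeeds for $8cq$ names. Any name with a successful stage-$t$ claim lies in the true $M_t$, so both of its hypothetical rankings have the true $M_t$. There are four kinds of successful stage-$t$ claims.

1. *Leader claims from $S_t$.* These come from the $c$ true leaders.
2. *Leader claims from outside $S_t$.* Let $A$ be the true top $s_t-1$ names. The claimant $i$ leads a team of $A\cup\{i\}$, and is the highest member of that team in the true ranking. By Lemma 4.4(i), there are at most $19c$ such names.
3. *Follower claims from $S_t$.* Let $U$ be the true top $s_t+1$ names. The claimant $i$ is a follower in a team of $U\setminus\{i\}$. By Lemma 4.4(ii), there are at most $22c$ such names.
4. *Follower claims from outside $S_t$.* These come from records of the true lineups. Lemma 4.5 bounds their total over all stages.

The number of selected names is therefore at most
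$$8cq+42cB+\mu+\sqrt{2\mu\Lambda}+\Lambda .$$
Here $cB=O(cL/\ln L)$ and
$$\mu=cB\,H_{2q}\le cB(\ln q+2)=cL+O(cL/\ln L).$$
Also $\Lambda=1+\ln(cB\cdot(2q)!)=O(c\sqrt L\ln L)$. So every term other than $\mu$ is $O(cL/\ln L)$. ∎

The utility guarantee of these mechanisms is of interest even without a miner. The following consequence is proved in Appendix A.

**Corollary 4.7.** Suppose $n/k\to\infty$ and $k/\ln(n/k)\to\infty$. There is a deterministic, DSIC, individually rational $k$-unit auction for $n$ unit-demand bidders, with nonnegative payments, such that for every $\mathbf v$,
$$\sum_iu_i(\mathbf v)\ge\frac{1-o(1)}{\ln(n/k)}\operatorname{top}_k(\mathbf v).$$
No randomized truthful auction with nonnegative payments guarantees a fraction above $1/\ln(n/k)$ in expectation.

## 5 Upper Bounds on the Number of Names

Fix a $c$-good mechanism and any $N$ served names. All other names bid $0$ throughout this section. Let $K$ be the constant from Lemma 3.3.

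A mechanism might try to meet the $c$-OCA condition by paying the miner. To limit this, we first find high bids that produce little revenue.

**Lemma 5.1 (Ladder).** For all integers $d,h\ge1$, there are $\lambda>4K$ and values $y_1,\dots,y_d>h\lambda$ with the following property. If $\mathbf b$ is obtained by giving some of $y_1,\dots,y_d$ to distinct names, using each index at most once, then $\operatorname{rev}(\mathbf b)\le\lambda/4$.

*Proof.* Let $Z=N(d+1)^N$. Start from the interval $(z_0,y_0]$, where $z_0=K+1$ and $y_0/z_0=(5dh)^{(Z+1)^d}$.

For $j=1,\dots,d$, split $(z_{j-1},y_{j-1}]$ into $Z+1$ half-open intervals with equal endpoint ratios. There are at most $Z$ thresholds $\theta_i(\mathbf b_{-i})$ in which all the other bids lie in $\{0,y_1,\dots,y_{j-1}\}$. Let $(z_j,y_j]$ be an interval that contains none of them. Put $\lambda=4dz_d$. Then $\lambda>4K$, and $y_j\ge y_d=5dhz_d>h\lambda$.

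Remove the bids of $\mathbf b$ one at a time, in decreasing order of index. Just before its removal, the holder of $y_j$ pays either nothing, or a threshold that is at most $y_j$ and lies outside $(z_j,y_j]$. So it pays at most $z_j\le z_d$. By (1), each removal lowers the revenue by at most $z_d$. The empty bid vector has zero revenue, so $\operatorname{rev}(\mathbf b)\le dz_d=\lambda/4$. ∎

Suppose $\mathbf b$ consists of arbitrary bids by a group $G$, together with ladder bids by other names as in the lemma. Then (1) gives
$$\sum_{i\in G}p_i(\mathbf b)\ge\operatorname{rev}(\mathbf b_G)-\lambda/4.\tag{4}$$

**Theorem 5.2.** For $k\ge c$, we have $F(k,c)=O\bigl(c\,(k/c)^2\,e^{k/c}\bigr)$.

*Proof.* Let $n=\lceil ce^{k/c+3}\rceil$ and $h=\lceil\ln(n/c)\rceil\le k/c+5$. We may assume $N\ge n$. Apply Lemma 5.1 with $d=N-n+1$. Let $E$ be exponential with mean $1$, and put
$$X=\frac{\lambda}{k}\,\bigl\lceil k\min(E,h)\bigr\rceil\in(0,h\lambda].$$
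This variable has finite support, so we need no measurability assumption on the mechanism.

*A random group produces revenue.* Let any $n$ names $G$ bid independent copies of $X$, with nobody else present. Fix $\theta\ge0$ with $\Pr[X>\theta]>0$, and let $j=\lfloor k\theta/\lambda\rfloor$. Then $X>\theta$ holds exactly when $E>j/k$, and $X-\theta\le\lambda(E-j/k+1/k)$. By memorylessness,
$$\mathbb E[(X-\theta)^+]\le\lambda(1+1/k)\Pr[X>\theta].$$
Apply this to each bidder's threshold, conditioning on the other bids. At most $k$ bidders exceed their thresholds, so $\mathbb E\sum_iu_i\le(k+1)\lambda$.

The $c$ largest of $n$ independent copies of $E$ have expected sum $c(1+H_n-H_c)\ge c\ln(n/c)\ge k+3c$. Truncating at $h$ lowers this expectation by at most $ne^{-h}\le c$. Hence $\mathbb E\operatorname{top}_c(\mathbf b_G)\ge(k+2c)\lambda$. Since $\operatorname{rev}=W-\sum_iu_i$, Lemma 3.3 gives
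$$\mathbb E\operatorname{rev}(\mathbf b_G)\ge(2c-1)\lambda-K\ge\tfrac34c\lambda .$$

*The group keeps winning.* Add ladder bids under other names. By (4), the expected total payment of $G$ is at least $c\lambda/2$. Each winner in $G$ pays at most $h\lambda$, so $G$ has at least $c/(2h)$ winners in expectation.

*The ladder bidders win too.* Assign $y_1,\dots,y_d$ and independent copies $X_1,\dots,X_{n-1}$ of $X$ to the $N$ names by a uniformly random bijection. Fix $j$, and replace $y_j$ by another independent copy $X_n$. The holders of $X_1,\dots,X_n$ are now exchangeable, so the holder of $X_n$ wins with probability at least $c/(2hn)$. Since $y_j>X_n$, it also wins with at least this probability when bidding $y_j$.

Summing over $j$ gives $dc/(2hn)\le k$. Therefore $N\le n(1+2hk/c)$, which is the stated bound. ∎

Together with the construction, this gives our main result.

**Theorem 5.3.** If $x=k/c$ exceeds a sufficiently large absolute constant, then
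$$x-O(x/\ln x)\le\ln\bigl(F(k,c)/c\bigr)\le x+2\ln x+O(1).$$

*Proof.* The upper bound is Theorem 5.2. For the lower bound, let $\gamma$ be the implied constant in Theorem 4.6, and take $N=\lfloor c\,e^{x(1-2\gamma/\ln x)}\rfloor$. For large $x$, the quantity $L=\ln(N/c)$ satisfies $\ln L\ge\frac12\ln x$. The mechanism of Theorem 4.6 then selects at most
$$cx\,(1-2\gamma/\ln x)(1+2\gamma/\ln x)\le k$$
names. By Lemma 4.1 and Claim 3.1, it is $c$-good and serves every name. ∎

The ladder also shows that the exponential growth depends on names. Call a DSIC mechanism *anonymous up to tie-breaking* if $\theta_i(\mathbf b_{-i})$ depends only on the multiset of the other nonzero bids, and not on $i$.

**Theorem 5.4.** A $1$-good mechanism that is anonymous up to tie-breaking serves at most $2k$ names.

*Proof.* Suppose it serves $N=2k+1$ names, and apply Lemma 5.1 with $d=k+1$ and $h=1$. Let a group $G$ of $k+1$ names bid $\lambda$, with nobody else present. They share a threshold and one of them loses, so all their utilities are zero. Thus $\operatorname{rev}(\mathbf b_G)=W(\mathbf b_G)\ge\lambda-K>3\lambda/4$.

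Add all ladder bids except $y_j$. By (4), some member of $G$ wins. So the threshold against $k$ bids of $\lambda$ and the ladder without $y_j$ is at most $\lambda<y_j$. This holds for every $j$. Hence, when $k$ names bid $\lambda$ and the rest bid the whole ladder, all $k+1$ ladder bidders win, a contradiction. ∎

## 6 Discussion

The single privileged bidder of [GY24] generalizes in two ways. If a coalition can fill the block, each slot supports one name. If coalitions are much smaller than the block, the number of names grows exponentially, with base $e$ for every $c$ slots.

Our mechanisms can also fill a larger block. Raising every depth to at least $k'$ preserves covering and selects at most $k'$ more names. For example, with $160$-bit names and block size $k\ge302$, there is a $1$-good mechanism that always confirms the $k-302$ highest positive bids.

The guarantee has limits. Under $c$-OCA-proofness, a small coalition cannot gain enough to replace the honest utility of all outsiders and still make a profit. It may still gain at their expense. In Example 3.2, under the ranking $1\succ3\succ2$, the miner and name $1$ gain by omitting the other bids. The model also does not let a single user bid under several names. Finally, Theorem 4.6 is an existence result, and we make no claim about its running time.

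We have determined the exponent of $F(k,c)$, but not its lower-order terms. It remains open whether $\ln N+O(1)$ slots suffice for $c=1$, and for which $c<k$ one has $F(k,c)>k$.

## A Missing Proofs

### Proof of Lemma 4.4

We use the Beck–Fiala theorem [BF81] in the following form. Suppose each element of a finite set lies in at most $t$ sets of a family. Then any weights in $[0,1]$ on the elements can be rounded to $\{0,1\}$ so that the weight of each set changes by at most $t$.

*Choosing parts.* Partition $M$ into $P=8cq$ parts $X_1,\dots,X_P$, each of size at most $m$. The *count vector* of $S\subseteq M$ is $\mathbf x=(|S\cap X_\ell|)_\ell$. Call a pair $(\mathbf x,\ell)$ *dense* if $\mathbf x$ is the count vector of an $s$-subset and $x_\ell\ge m/(2q)$. Give each dense pair the weight $x_\ell/m\le1$. Write $\mathbf e_\ell$ for the $\ell$-th unit vector, and group the dense pairs in three ways.

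- Pairs with a given $\mathbf x$ have total weight at least $s/m-P/(2q)=4c$.
- Pairs with a given $\mathbf y=\mathbf x-\mathbf e_\ell$ have total weight at most $\sum_\ell(y_\ell+1)/m\le(s+P)/m\le16c$, since $m\ge q$.
- Pairs with a given $\mathbf z=\mathbf x+\mathbf e_\ell$ have total weight at most $\sum_\ell(z_\ell-1)^+/m\le s/m=8c$.

Each pair lies in three groups, so we can round with $t=3$. Every $\mathbf x$ then has at least $4c-3\ge c$ indices whose pairs are rounded to $1$. Let $D(\mathbf x)$ consist of exactly $c$ of them. For all $\mathbf y$ and $\mathbf z$,
$$\begin{aligned}\#\{\ell:\ell\in D(\mathbf y+\mathbf e_\ell)\}&\le16c+3\le19c,\\ \#\{\ell:\ell\in D(\mathbf z-\mathbf e_\ell)\}&\le8c+3\le11c.\end{aligned}\tag{5}$$

*Choosing teams.* For an integer $x\ge m/(2q)$, we have $|X_\ell|\le2qx\le(2q+1)x-1$. So Lemma 4.2 applies to $X_\ell$ with $r=2q+1$. Call the resulting map $I_{\ell,x}$.

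Let $S$ have count vector $\mathbf x$. For each $\ell\in D(\mathbf x)$, take the unique $i\in S\cap X_\ell$ that belongs to
$$I_{\ell,x_\ell}\bigl((S\cap X_\ell)\setminus\{i\}\bigr).$$
This set is a team, and $i$ is its leader. It has at most $2q$ elements and meets $S$ only in $i$. The $c$ teams lie in different parts, so they are disjoint.

*Property (i).* Let $A$ have count vector $\mathbf y$, and suppose $i\in X_\ell$ leads a team of $A\cup\{i\}$. Then $\ell\in D(\mathbf y+\mathbf e_\ell)$, and the team is $I_{\ell,y_\ell+1}(A\cap X_\ell)$. Given $A$, this set depends only on $\ell$. By (5), there are at most $19c$ possibilities.

*Property (ii).* Let $U$ have count vector $\mathbf z$, and suppose $j\in U\cap X_\ell$ is a follower in a team of $U\setminus\{j\}$ with leader $i$. Then $\ell\in D(\mathbf z-\mathbf e_\ell)$ and
$$\{i,j\}\subseteq I_{\ell,z_\ell-1}\bigl((U\cap X_\ell)\setminus\{i,j\}\bigr).$$
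By Lemma 4.2(b), each $\ell$ admits at most one such pair, and hence at most two such $j$. By (5), there are at most $22c$ in total. ∎

### Proof of Lemma 4.5

Choose all lineups $\omega_\ell(\sigma_{-\ell})$ independently and uniformly, one for each $\ell$ and each $\sigma_{-\ell}$. Fix $(\sigma_1,\dots,\sigma_g)$. In a uniform lineup, position $j$ is a record with probability $1/j$, independently across positions [Rén62]. The total number $Y$ of records is thus a sum of independent indicators with mean $\mu$.

Put $\Delta=\sqrt{2\mu\Lambda}+\Lambda$, so that $\Delta^2\ge\Lambda(2\mu+\Delta)$. The Chernoff bound gives
$$\Pr[Y>\mu+\Delta]\le\exp\!\left(-\frac{\Delta^2}{2\mu+\Delta}\right)\le e^{-\Lambda}=\frac1{e\,g\,T!}.$$

This bad event depends on $g$ lineups, each of which is used by $T!-1$ other tuples. So it is mutually independent of all but at most $\delta=g(T!-1)$ other bad events. The symmetric Lovász local lemma [AS16] says that such events can all be avoided if each has probability at most $1/(e(\delta+1))$. This holds because $\delta+1\le g\,T!$. ∎

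### Proof of Corollary 4.7

Let $\ell=\ln(n/k)$, fix $\varepsilon>0$, and put $c=\lfloor k/((1+\varepsilon)\ell)\rfloor$. The assumptions give $c/k=(1-o(1))/((1+\varepsilon)\ell)$ and $\ln(n/c)=(1+o(1))\ell$.

Apply Theorem 4.6 with $N=n$, letting any extra names bid $0$. The mechanism uses $(1+o(1))c\ell$ units, which is eventually at most $k$. By Lemma 4.1, the total utility is at least $\operatorname{top}_c(\mathbf v)\ge(c/k)\operatorname{top}_k(\mathbf v)$. Letting $\varepsilon$ tend to $0$ slowly proves the guarantee.

The converse is the argument of [HR08]. Let values be independent and exponential with mean $1$. In a truthful auction with nonnegative payments, a bidder's expected utility is then at most its probability of winning [HR08, Lemma 2.6]. So the expected total utility is at most $k$, while $\mathbb E\operatorname{top}_k(\mathbf v)=k(1+H_n-H_k)\ge k\ln(n/k)$. ∎
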